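# THE CRITICAL DIMENSION FOR PATHOLOGICAL ISOTROPIC COVARIANCES OVER A SUBFIELD OF THE REALS IS A POWER OF TWO OR INFINITE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The value of a measurement taken next to an existing station depends on the behavior of the covariance function $K(h)$ as $h\downarrow0$. Cabannes (1980) treated three cases and set aside as pathological, among others, the isotropic covariance functions with no limit at the origin. We study when such functions exist, the coordinates of the stations being taken in an arbitrary subfield $F$ of $\mathbb R$. No measurability is assumed.

We prove that they exist on $F^m$ exactly up to a critical dimension, which is a power of two or infinite, and we give a field for each of these values. The value is 4 for $\mathbb Q$ and 1 for $\mathbb R$. In every dimension $m\ge3$ above the critical one, each isotropic covariance function is a nugget plus a continuous covariance function. For $m\ge3$ this happens if and only if $F$ has a single real embedding and every vector of $F^m$ is a sum of unit vectors. In the plane we obtain the same decomposition when the positive elements of $F$ are squares.

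**Key words:** Isotropic covariance function, nugget effect, Schoenberg's conjecture, sums of squares, network design.

## 1. Introduction and summary:

Suppose that a monitoring network is reinforced by a measurement at a point $y$ which approaches an existing station. Cabannes (1980, Theorem 3.1) studied the limiting benefit when the isotropic covariance function is parabolic at the origin, linear at the origin, or has a jump there. Among the cases left aside he mentions

$$\limsup_{h\downarrow0}K(h)\neq\liminf_{h\downarrow0}K(h).\tag{1.1}$$

We reserve his word *pathological* for (1.1), and ask how far positive definiteness alone rules this case out.

The answer depends on which positions are allowed. Suppose that all stations have rational coordinates, and put

$$K(h)=\begin{cases}1&\text{if the fraction }h^2\text{ has odd denominator,}\\0&\text{otherwise.}\end{cases}$$

For $m\le4$ this is the indicator of a subgroup of $\mathbb Q^m$, because a sum of four integer squares divisible by 8 has only even terms. It is therefore an isotropic covariance function, and it satisfies (1.1). On $\mathbb Q^5$, as we shall see, no pathological function exists.

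In Section 2 we let the coordinates range over any subfield $F\subset\mathbb R$. We give two constructions of pathological functions, and prove that for $m\ge3$ they account for every obstruction: if neither is available on $F^m$, all isotropic covariance functions on $F^m$ are classical. A separate argument covers the plane when the positive elements of $F$ are squares. It includes $\mathbb R^2$, the setting of Cabannes's remark.

In Section 3 we deduce that pathological functions exist exactly for $m\le m^*(F)$, where

$$m^*(F)\in\{1,2,4,8,16,\ldots\}\cup\{\infty\},\tag{1.2}$$

and we show that every value in (1.2) occurs. We then return to the added measurement.

Schoenberg (1938) described the continuous isotropic covariance functions on $\mathbb R^m$, and conjectured that for $m\ge2$ a jump at the origin is the only possible discontinuity. Crum (1956) proved this for measurable functions; see Gneiting and Sasvári (1999). The closest work we know without measurability is OpenAI (2026). As we understand it, its coloring theorem rests on a rigidity theorem for rotation-invariant random characters of the plane over the real algebraic numbers, which amounts to Theorem 2.7 for that field. We do not use it, and our proof is different. Our main results are Theorems 2.2 and 3.1, in which $F$ is arbitrary.

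Several ingredients are borrowed. Lemma 2.6 applies Ratner's theory to a solenoid in the manner of Bekka and Francini (2022). The threshold 5 for connectedness of the unit-distance graph on $\mathbb Q^m$ is in Chilakamarri (1988). The powers of two come from Pfister (1965), and the fields of Theorem 3.1 are built in the spirit of Prestel (1978).

## 2. The model; two examples; and two rigidity theorems:

A function $K$ on the set of distances of $F^m$ is an *isotropic covariance function* if the kernel $K(\|x-y\|)$ is positive semidefinite on $F^m$. We normalize by $K(0)=1$. We call $K$ *regular* if

$$K(\|x\|)=\tau^2\,1_{\{x=0\}}+\int_{\mathbb R^m}e^{i\omega\cdot x}\,d\mu(\omega),\qquad x\in F^m,\tag{2.1}$$

with $\tau^2\ge0$ and $\mu$ a finite rotation-invariant measure. A regular function is not pathological.

We use the following notation:

- $O$ is the group of orthogonal $m\times m$ matrices with entries in $F$;
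- $\Lambda$ is the additive group generated by the unit vectors of $F^m$;
- $C_m$ is the set of coordinates of these unit vectors.

Two distinct vectors of the same length are exchanged by a reflection in $O$. Hence a function on $F^m$ is isotropic if and only if it is $O$-invariant. Consider the conditions

**(A)** the inclusion is the only field embedding of $F$ in $\mathbb R$;

**(B$_m$)** $\Lambda=F^m$.

For $c\in C_m$ the vector $2ce_1$ is the sum of two unit vectors $(c,u)$ and $(c,-u)$. So (B$_m$) holds if and only if every element of $F$ is a finite sum of elements of $C_m$. In particular (B$_m$) implies (B$_{m+1}$).

**Theorem 2.1:** Let $m\ge2$. If (A) or (B$_m$) fails, then $F^m$ carries an isotropic covariance function with upper limit 1 and lower limit 0 at the origin.

**Proof:** If $\iota$ is a second embedding, take

$$K(h)=\exp(-\iota(h^2)).\tag{2.2}$$

This is the Gaussian kernel evaluated at the points $\iota(x)$, so it is positive semidefinite. The set $\{(t,\iota t):t\in F\}$ is a $\mathbb Q$-vector space spanning $\mathbb R^2$, hence dense. This gives the two limits.

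If $\Lambda\ne F^m$, take

$$K(\|x\|)=1_\Lambda(x),\tag{2.3}$$

the indicator of an $O$-invariant subgroup. The group $\Lambda\cap Fe_1$ is a proper subgroup of $Fe_1$. It is dense because it contains $2C_2e_1$, and so its other cosets are dense too. Q.E.D.

**Theorem 2.2:** (Rigidity theorem) Let $m\ge3$. If (A) and (B$_m$) hold, every isotropic covariance function on $F^m$ is regular.

We need four lemmas. The first is the source of the powers of two.

**Lemma 2.3:** Let $n$ be a power of two. If (B$_{n+1}$) fails, then (B$_{2n}$) fails.

**Proof:** Work in dimension $n+1$, and let $R$ be the ring generated by $2C_{n+1}$. Since $2ce_1\in\Lambda$ and $O$ is transitive on unit vectors, $R\Lambda\subset\Lambda$. Hence $R\ne F$. For $t\in F$ put

$$c(t)=\frac{1-t^2}{1+t^2},\qquad s(t)=\frac{2t}{1+t^2}.\tag{2.4}$$

Then $t=2s(t)/(2+2c(t))$, so $F$ is the field of fractions of $R$. Thus $R$ is not a field, and by Chevalley's extension theorem it lies in a valuation ring $\mathcal V\ne F$ of $F$.

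If $b$ is a sum of $n$ squares, then $(1-b)/(1+b)\in C_{n+1}$ by stereographic projection. Therefore $4/(1+b)\in\mathcal V$.

Let $u\in F^{2n}$ be a unit vector with $u_1\ne0$. Write $u_1^{-2}=\alpha+\beta$, where $\alpha$ is 1 plus a sum of $n-1$ squares and $\beta$ is a sum of $n$ squares. By Pfister's theorem, sums of $n$ squares are closed under multiplication. So $\beta/\alpha=\alpha\beta/\alpha^2$ is such a sum, and

$$16u_1^2=\frac4\alpha\cdot\frac4{1+\beta/\alpha}\in\mathcal V.$$

Hence $C_{2n}\subset\frac14\mathcal V$, a proper subgroup of $F$. Q.E.D.

In the next two lemmas $F$ is countable, $m\ge3$ is odd, and (B$_m$) holds. We first record two matrix identities. Let $U_{ij}$ be the matrix units, $J_{ij}=U_{ji}-U_{ij}$ and $J=J_{12}$. Let $\mathcal J$ be the set of conjugates of $J$ under $O$. It contains every $J_{ij}$ with $i\neq j$, and is closed under change of sign.

**a)** *Every matrix over $F$ is a finite sum of elements of $O$. For $c\in C_m$, the matrix $4cI$ is a sum of $4m$ of them.*

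Indeed $2U_{ij}$ is a sum of two signed permutation matrices. If $g\in O$ has $g_{11}=c$, then $4cU_{ij}=(2U_{i1})g(2U_{1j})$. By (B$_m$), every element of $F$ is a sum of numbers $4c$.

**b)** *There is $N_0=N_0(m)$ such that every $g\in O$ is a sum of at most $N_0$ products of at most $N_0$ elements of $\mathcal J$.*

For distinct $i,j,k$ we have $U_{ik}=J_{ij}J_{jk}$ and $U_{ii}=U_{ik}U_{ki}$. For arbitrary indices,

$$g_{ik}g_{jl}\,I=\sum_r U_{ri}\,(gU_{kl}g^{-1})\,U_{jr}.$$

Each entry of $g$ is, up to sign, a minor of $g$ of order $m-1$. Since $m-1$ is even, this minor is a fixed polynomial in products of two entries. Finally $g=\sum g_{ij}U_{ij}$.

We shall also use the rotations $r_t=I+s(t)J+(1-c(t))J^2$, for $t\in\mathbb Q$. They commute with $J$ and satisfy

$$(1+t^2)r_t=I+2tJ+t^2(I+2J^2),\qquad(1+t^2)Jr_t=(1-t^2)J+2tJ^2.\tag{2.5}$$

**Lemma 2.4:** A random $\mathbb Q$-subspace $W$ of $F^m$ with $O$-invariant law is almost surely $\{0\}$ or $F^m$.

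**Proof:** Fix $x$. The events $\{r_tx\in W,\ Jr_tx\notin W\}$, $t\in\mathbb Q$, all have the same probability. If $r_tx\in W$ for three values of $t$, then $Jx$ and $J^2x$ lie in $W$ by (2.5), and none of the events occurs. So at most two occur together, and their common probability is zero.

Taking $t=0$ and using countability, we get $JW\subset W$ almost surely. By invariance the same holds for all of $\mathcal J$. By b) and a), $W$ is stable under every matrix over $F$. Q.E.D.

**Lemma 2.5:** Let $k$ be $\mathbb R$ or a $q$-adic field $\mathbb Q_q$. Let $\xi:F^m\to k$ be a random $\mathbb Q$-linear map with $O$-invariant law.

1) If $k=\mathbb Q_q$, then $\xi=0$ almost surely.

2) If $k=\mathbb R$ and (A) holds, then almost surely $\xi(x)=\omega\cdot x$ for some $\omega\in\mathbb R^m$.

**Proof:** By Lemma 2.4 applied to the kernel, $\xi$ is almost surely zero or injective. Injectivity is an invariant event. If it has positive probability, we condition on it.

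The first objective is a moment bound. Let $|\cdot|$ be the absolute value of $k$. Choose $N$ rationals $t$ with $|t|\le1$ and mutual distances at least $1/N$, namely $j/N$ if $k=\mathbb R$ and $j$ if $k=\mathbb Q_q$, for $1\le j\le N$. Fix $x$ and put

$$Q(t)=(1+t^2)\xi(r_tx),\qquad M=\max(|\xi(Jx)|,|\xi(J^2x)|).$$

By (2.5), the event $|\xi(Jr_tx)|>\lambda|\xi(r_tx)|$ implies $|Q(t)|<3M/\lambda$. If this happens at three of the chosen points, Lagrange interpolation of the quadratic $Q$ gives $M<C_0N^2M/\lambda$, where $C_0$ depends only on $k$. This is impossible for $\lambda=C_0N^2$. The $N$ events are equally likely, so for this $\lambda$ each has probability at most $2/N$. Thus, uniformly in $x$,

$$\Pr\{|\xi(Jx)|>\lambda|\xi(x)|\}\le C\lambda^{-1/2}.$$

By invariance this holds for every element of $\mathcal J$. If a product of $n$ such elements increases $|\xi|$ by a factor exceeding $\lambda^n$, one of the $n$ steps increases it by a factor exceeding $\lambda$. Hence b) gives constants $C,\delta>0$ such that

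$$\Pr\{|\xi(gx)|>\lambda|\xi(x)|\}\le C\lambda^{-\delta}\qquad(g\in O,\ x\in F^m).\tag{2.6}$$

Fix $0<p<\min(\delta,1)$ and define

$$[x]=\sup_{g\in O}E\,\bigl|\xi(gx)/\xi(e_1)\bigr|^p.$$

This function is subadditive, $O$-invariant, and positive for $x\neq0$. It is finite at $e_1$ by (2.6), hence everywhere by (B$_m$).

Identify the plane of the first two coordinates with $L=F(i)\subset\mathbb C$. For $z\in L$ let

$$\mathcal N(z)=\sup_{0\ne x\in L}[zx]/[x].$$

By a) this is finite, so it is a submultiplicative norm on $L$. It satisfies

$$\mathcal N(t)=|t|^p\ \ (t\in\mathbb Q),\qquad\mathcal N(u)=1\ \ (u\bar u=1),\qquad\mathcal N(4c)\le4m\ \ (c\in C_m).\tag{2.7}$$

Theorems 1.2.1 and 1.3.1 of Berkovich (1990) state that a nonzero commutative Banach ring has a multiplicative seminorm bounded by its norm, and that the spectral radius is the maximum over these seminorms. Apply them to the completion of $L$. There is an absolute value $|\cdot|_*\le\mathcal N$ on $L$, and

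$$\lim_{j\to\infty}\mathcal N(z^j)^{1/j}=\max_{|\cdot|_*\le\mathcal N}|z|_*.\tag{2.8}$$

Applying (2.7) to $t$ and $1/t$ shows that $|t|_*=|t|^p$ on $\mathbb Q$.

If $k=\mathbb Q_q$, then $|\cdot|_*$ is bounded on the integers, hence ultrametric. By (B$_m$) and (2.7) it is at most $4m$ on all of $F$. This contradicts $|q^{-j}|_*=q^{jp}$, and proves 1).

Let $k=\mathbb R$. By Ostrowski's theorem each $|\cdot|_*$ has the form $|\iota z|^p$ for an embedding $\iota:L\to\mathbb C$. For $t\in F$, apply (2.7) to $u=(t+i)/(t-i)$ and to its inverse. We obtain $|\iota t+\iota i|=|\iota t-\iota i|$, so $\iota t$ is real. By (A), $\iota$ is the identity or complex conjugation. Thus the limit in (2.8) is $|z|^p$.

We finish by adapting Gelfand's theorem on isometries with one-point spectrum. The map $\zeta(x)=\xi(x)-i\xi(ix)$ is $\mathbb Q(i)$-linear on $L$. Fix $x,u\in L$ with $|u|=1$. The sequence $X_n=\zeta(u^nx)$, $n\in\mathbb Z$, is stationary. Given $\varepsilon>0$, choose $w\in\mathbb Q(i)$ with $|u-w|<\varepsilon$, and put

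$$Y_{j,n}=\zeta\bigl((u-w)^ju^nx\bigr),\qquad j\ge0.$$

By (2.8), $E|Y_{j,n}/\xi(e_1)|^p\le C\varepsilon^{jp}$ for all $j,n$. Summing with weights $(2\varepsilon)^{-jp}(1+n^2)^{-1}$ gives an almost surely finite $C'$ with

$$|Y_{j,n}|\le C'(2\varepsilon)^j(1+n^2)^{1/p}.\tag{2.9}$$

In particular there is a distribution $T$ on the unit circle with $T(z^n)=X_n$, and then $T((z-w)^jz^n)=Y_{j,n}$.

Let $f$ be smooth and supported where $|z-w|\ge3\varepsilon$. Expand $f/(z-w)^j$ in a Fourier series. Its derivatives up to a fixed order $d>2/p+1$ are $O(j^d(3\varepsilon)^{-j})$. So (2.9) gives $T(f)=O(j^d(2/3)^j)$, that is, $T(f)=0$.

Letting $\varepsilon\to0$ along a sequence, we find that $T$ is supported at $u$. Hence $X_n=P(n)u^n$ for a polynomial $P$. Stationarity gives $\liminf|X_n|<\infty$ almost surely, so $P$ is constant and $\zeta(ux)=u\zeta(x)$.

Almost surely this holds for all such $u$ and $x$. The numbers $z$ with $\zeta(zx)=z\zeta(x)$ for all $x$ form a subfield of $L$. It contains $i$ and every $(t+i)/(t-i)$, so it is $L$. Thus $\xi(ae_1)=a\xi(e_1)$ for $a\in F$, and the other axes follow by invariance. Q.E.D.

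For the last lemma, recall that every character of $\mathbb Q$ has the form $t\mapsto\mathbf e(\alpha t)$. Here $\mathbf e$ is the standard character of the adeles, and the adele $\alpha=(\alpha_\infty,\alpha_2,\alpha_3,\alpha_5,\ldots)$ is unique modulo $\mathbb Q$. For a character $\chi$ of $F^m$, let $\alpha(x)$ correspond to $t\mapsto\chi(tx)$. Modulo $\mathbb Q$ it is $\mathbb Q$-linear in $x$, so

$$W(\chi)=\{x:\alpha_5(x)\in\mathbb Q\}$$

is a well-defined $\mathbb Q$-subspace.

**Lemma 2.6:** Let $F$ be countable, and let $\chi$ be a random character of $F^3$ with $SO(3,\mathbb Q)$-invariant law. If $W(\chi)=\{0\}$ almost surely, then $E\chi(x)=0$ for all $x\ne0$.

**Proof:** Put $S=\{\infty,5\}$, $\mathbb Q_S=\mathbb R\times\mathbb Q_5$ and $\mathbb Z_S=\mathbb Z[1/5]$. We use the theorem of Ratner (1995) and Margulis and Tomanov (1994), in the form given by Tomanov (2000, Theorem 2):

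*Let $\mathbf G$ be a connected algebraic $\mathbb Q$-group, $\Delta$ an $S$-arithmetic lattice in $\mathbf G(\mathbb Q_S)$, and $H$ a subgroup generated by one-parameter unipotent subgroups. For each ergodic $H$-invariant probability on $\mathbf G(\mathbb Q_S)/\Delta$ there are a connected $\mathbb Q$-subgroup $\mathbf P$, a subgroup $P'$ of finite index in $\mathbf P(\mathbb Q_S)$, and $g\in\mathbf G(\mathbb Q_S)$, such that $H\subset gP'g^{-1}$ and the probability is $gP'g^{-1}$-invariant and carried by $gP'\Delta/\Delta$.*

The coordinates of $x$ generate a free $\mathbb Z_S$-module $M$, of rank $d$ say. Let $V$ be the sum of $d$ copies of the standard representation of $SO(3)$. The dual group of $M^3\cong V(\mathbb Z_S)$ is $X=V(\mathbb Q_S)/V(\mathbb Z_S)$. The restriction of $\chi$ to $M^3$ has a law $\nu$ on $X$ which is invariant under $\Gamma=SO(3,\mathbb Z_S)$. It suffices to show that $\nu$ is Haar measure.

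Let $B$ be the set of $w\in V(\mathbb Q_S)$ such that $w_5\cdot y\in\mathbb Q$ for some nonzero $y\in V(\mathbb Z_S)$. When $w$ represents $\chi$, we have $w_5\cdot y\equiv\alpha_5(y)$ modulo $\mathbb Q$. So the image of $B$ in $X$ is $\nu$-null.

Take $\mathbf G=SO(3)\ltimes V$, acting affinely on $V$, and the lattice $\Delta=\Gamma\ltimes V(\mathbb Z_S)$. The quotient $\mathbf G(\mathbb Q_S)/\Delta$ fibers over $SO(3,\mathbb Q_S)/\Gamma$ with fiber $X$. It carries the $SO(3,\mathbb Q_S)$-invariant probability

$$\tilde\nu=\int_{SO(3,\mathbb Q_S)/\Gamma}h_*\nu\,dh.$$

Since $B$ is symmetric and $\Delta$-invariant, the set $\tilde B=\{l\Delta:l^{-1}(0)\in B\}$ is well defined and $\tilde\nu$-null.

Let $H$ be the subgroup of $SO(3,\mathbb Q_5)\cong PGL(2,\mathbb Q_5)$ generated by unipotents. It is Zariski dense in $SO(3)$. Consider an $H$-ergodic component of $\tilde\nu$, with its $\mathbf P$, $P'$ and $g$. Then $\mathbf P$ projects onto $SO(3)$, and $V'=\mathbf P\cap V$ is an invariant rational subspace.

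Suppose $V'\ne V$. The semisimple group $\mathbf P/V'\cong SO(3)$ acts affinely on $V/V'$, so it has a fixed point $v_0$. This point is unique, hence rational, because the linear action fixes no nonzero vector. By Zariski density it is also the only fixed point of $g^{-1}Hg$ in $(V/V')(\mathbb Q_5)$. As this group fixes $g^{-1}(0)$, the 5-adic component of $g^{-1}(0)$ is $v_0$ modulo $V'$. The same is then true of $l^{-1}(0)$ for every $l\in gP'$. Choosing $y\neq0$ orthogonal to $V'$, we see that the component is carried by $\tilde B$.

Therefore $V'=V$ for almost every component. The group $V(\mathbb Q_S)$ is divisible and normal, so it lies in $gP'g^{-1}$. Thus $\tilde\nu$ is invariant under translation of the fibers, and $\nu$ is Haar measure. Q.E.D.

**Proof of Theorem 2.2:** We first reduce to countable $F$. In any ordering of $F$ the elements of $C_m$ lie between $-1$ and $1$. By (B$_m$) the ordering is archimedean, and by (A) it is the usual one. By the Artin–Schreier theorem, every positive element is then a sum of squares.

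Start from any finitely generated subfield. Adjoin the numbers needed to write its positive elements as sums of squares, and the coordinates of the unit vectors needed in (B$_m$). Repeating this countably often gives a countable subfield satisfying (A) and (B$_m$). A function of the form (2.1) is determined by its values at rational points, so the representations obtained on these subfields agree.

Now let $F$ be countable. By Bochner's theorem for discrete groups, $K(\|x\|)=E\chi(x)$ for a random character $\chi$ of $F^m$. Its law is unique, hence $O$-invariant. Let $\Omega$ be the invariant event that $\chi(x)\equiv e^{i\omega\cdot x}$ for some $\omega\in\mathbb R^m$. We claim that

$$W(\chi)\cap F^3=\{0\}\quad\text{almost surely outside }\Omega.\tag{2.10}$$

Let $m$ be odd. By Lemma 2.4, $W(\chi)$ is $\{0\}$ or $F^m$. On the second event, normalize $\alpha(x)$ by $\alpha_5(x)=0$. This determines $\alpha(x)$ uniquely and measurably. Conditionally on that event, each component of $\alpha$ is therefore a $\mathbb Q$-linear map with invariant law. By Lemma 2.5 the $q$-adic components vanish and the real one is a scalar product. So $\Omega$ occurs.

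Let $m$ be even. Since $m-1\ge3$ is not a power of two, Lemma 2.3 shows that (B$_{m-1}$) holds. Apply the odd case to each coordinate hyperplane. Any two of them share a line, so the same alternative holds on all of them. This proves (2.10).

Condition on the complement of $\Omega$, if it has positive probability. By Lemma 2.6, $\chi(y)$ has conditional mean zero for $0\ne y\in F^3$. Let $0\ne x\in F^m$, with $x_1\ne0$ after permuting coordinates. The vectors $r_tx$, $t\in\mathbb Q$, have pairwise differences in $F^3\setminus\{0\}$. So the variables $\chi(r_tx)$ are orthonormal. They have the same mean, which is zero by Bessel's inequality.

Thus the complement of $\Omega$ contributes the first term of (2.1). On $\Omega$ the law of $\omega$ is invariant under the rational orthogonal matrices, hence under all rotations by density. It gives the second term. Q.E.D.

These arguments need a third dimension. In the plane we use square roots instead.

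**Theorem 2.7:** If every positive element of $F$ is a square in $F$, then every isotropic covariance function on $F^2$ is regular.

**Proof:** Put $\psi(t)=K(\sqrt t)$, and let $Z(x)$ be unit vectors of a Hilbert space with $\langle Z(x),Z(y)\rangle=\psi(\|x-y\|^2)$.

For a bounded function $f$ of bounded support on $F$, let $\mathcal I(f)$ be a fixed invariant mean, on the abelian group $F/\mathbb Z$, of $\sum_nf(\cdot+n)$. The functional $\mathcal I$ is positive and translation invariant. It equals the usual integral on continuous functions and on indicators of intervals.

The bounded vector-valued functions of bounded support, with the form $\mathcal I\langle f,g\rangle$, generate a Hilbert space $\mathcal H$. The translations $\pi(t)f=f(\cdot+t)$ act unitarily on it. Fix a positive integer $T$ and put

$$f(b)=1_{[0,T]}(b)\,Z(\sqrt b,0),\qquad g(b)=1_{[-T,0]}(b)\,Z(0,\sqrt{-b}).$$

By Pythagoras' theorem, $\langle\pi(t)f,g\rangle=t\psi(t)$ for $0<t\le T$.

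Following de Leeuw and Glicksberg (1965), let $\mathcal H_0$ be the closed invariant subspace of vectors $v$ with $\pi(t)v\to v$ as $t\to0$. Write $f=f_0+f_1$ with $f_0\in\mathcal H_0$ and $f_1\perp\mathcal H_0$. The function $\psi_0(t)=\langle\pi(t)f_0,g\rangle/t$ extends continuously to the real interval $(0,T]$.

Let $\eta$ be continuous with compact support, and let $P\in F[s]$ be nonconstant. We claim that the weak integral

$$v=\mathcal I_s\bigl(\eta(s)\,\pi(P(s))f_1\bigr)\tag{2.11}$$

is zero. If $P(s)=as+b$, then $\pi(ah)v$ is obtained by replacing $\eta(s)$ with $\eta(s-h)$. So $v\in\mathcal H_0$. Also $v\perp\mathcal H_0$, whence $v=0$.

For higher degree we use van der Corput's method. Average the integrand over the shifts $s+j/N$, $1\le j\le N$, and apply the Cauchy–Schwarz inequality. The cross terms involve $P(s+j/N)-P(s+l/N)$, whose degree is one less, and they vanish by induction. The diagonal terms give $\|v\|^2=O(1/N)$. This proves the claim.

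Taking $P(s)=s$ we obtain

$$\mathcal I(\eta\psi)=\int\eta\psi_0\tag{2.12}$$

for $\eta$ supported in $(0,T)$. In particular $|\psi_0|\le1$.

Now let $\eta(s)=(1-|s|)_+$, and let the nonconstant polynomial $P\in F[s]$ map $[-1,1]$ into $[0,T]$. Then

$$\mathcal I(\eta\cdot\psi\circ P)=\int\eta\cdot\psi_0\circ P.\tag{2.13}$$

To see this, cut $\eta$ off near the zeros of $P$, apply (2.11) with the weight divided by $P$, and remove the cutoff by boundedness.

Let $r,r'\in F\cap(0,\sqrt T/2)$. When $s=\cos\theta$ is in $F$, the points $re^{ij\theta}$ and $r'e^{ij\theta}$ lie in $F^2$. Taking the scalar product with $Z(0)$ gives

$$|K(r)-K(r')|^2\le\Bigl\|\frac1N\sum_{j=1}^N\bigl(Z(re^{ij\theta})-Z(r'e^{ij\theta})\bigr)\Bigr\|^2.$$

Expand the square, multiply by $\eta(s)$ and apply $\mathcal I$. The diagonal terms total at most $4/N$. The other terms are covered by (2.13), since $\cos((j-l)\theta)$ is a Chebyshev polynomial in $s$. Put

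$$D(\theta)=\psi_0(2r^2(1-\cos\theta))+\psi_0(2r'^2(1-\cos\theta))-2\psi_0(r^2+r'^2-2rr'\cos\theta).$$

For each integer $n\neq0$ we have $\int\eta(s)|D(n\theta)|\,ds\le\int_0^\pi|D|$. Letting $N\to\infty$ gives

$$|K(r)-K(r')|^2\le\int_0^\pi|D(\theta)|\,d\theta.$$

The right side tends to zero as $r'\to r$, by dominated convergence. So $\psi$ is continuous on $F\cap(0,T/4)$, where it equals $\psi_0$ by (2.12).

As $T$ is arbitrary, $K$ extends continuously to $(0,\infty)$. The extension is positive semidefinite on $\mathbb R^2$, because distinct points can be approximated by distinct points of $F^2$. Crum's theorem states that a measurable isotropic covariance function on $\mathbb R^2$ has the form (2.1). Q.E.D.

## 3. Application to the critical dimension and to network design:

Let $m^*(F)$ be the supremum of the dimensions $m$ in which $F^m$ carries a pathological isotropic covariance function.

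**Theorem 3.1:** For every subfield $F$ of $\mathbb R$:

1) Pathological functions exist in every dimension $m\le m^*(F)$. If $m>m^*(F)$ and $m\ge3$, every isotropic covariance function is regular.

2) $m^*(F)$ is a power of two or infinite.

Moreover $m^*(\mathbb R)=1$, $m^*(\mathbb Q)=4$ and $m^*(\mathbb Q(\sqrt2))=\infty$, and every power of two is the critical dimension of a countable field.

**Proof:** In dimension 1 the indicator of $\mathbb Z[1/2]$ is always pathological. For $m\ge3$, Theorems 2.1 and 2.2 show that pathological functions exist if (A) or (B$_m$) fails, and that all functions are regular otherwise. Failure is inherited by lower dimensions. This gives 1), and 2) follows from Lemma 2.3.

The field $\mathbb R$ and the field of real algebraic numbers satisfy (A) and (B$_2$), so they have $m^*=1$ by Theorems 2.2 and 2.7. The field $\mathbb Q(\sqrt2)$ violates (A). For $\mathbb Q$, the four-square theorem gives $C_5=\mathbb Q\cap[-1,1]$. With the example of Section 1, this yields $m^*=4$.

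It remains to realize $n=2^j\ge2$. Take algebraically independent reals $t_1,\ldots,t_n$, and put

$$F_0=\mathbb Q(t_1,\ldots,t_n),\qquad\beta=t_1^2+\cdots+t_n^2.$$

Let $v$ be the valuation of $F_0$ given by the order of vanishing along the irreducible polynomial $1+\beta$. It vanishes on the nonzero rationals. By the theorems of Cassels and Pfister, $-1$ is not a sum of $n-1$ squares in its residue field (Pfister 1965; Lam 2005, Chapter XI, Section 2).

By Zorn's lemma, choose a maximal pair consisting of an algebraic extension $F\subset\mathbb R$ of $F_0$ and an $F_0$-embedding of $F$ in the $v$-completion of $F_0$. Then $F$ is countable and inherits $v$, with the same residue field. By Hensel's lemma and maximality,

$$a\in F,\quad a>0,\quad v(a-1)>0\quad\Longrightarrow\quad a\text{ is a square in }F.\tag{3.1}$$

Suppose that a unit vector of $F^n$ had a coordinate of negative valuation. Dividing by a coordinate of least valuation would express $-1$ as a sum of $n-1$ squares in the residue field. So $v\ge0$ on $C_n$, and (B$_n$) fails.

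Next let $c\in F$ satisfy $|c|<1$ and $v(c)<0$. By (3.1), $(c^{-2}-1)/\beta=z^2$ for some $z\in F$. Then

$$(c,\,czt_1,\,\ldots,\,czt_n)$$

is a unit vector, so $c\in C_{n+1}$. Every $b$ with $v(b)<0$ is an integer multiple of such a $c$, and every element of $F$ is a difference of two such $b$. Thus (B$_{n+1}$) holds.

Finally, any real embedding $\iota$ maps $C_{n+1}$ into $[-1,1]$. Scaling by rationals gives $|\iota b|\le|b|$ whenever $v(b)<0$. Apply this to $b-r$ with rationals $r\to b$, to get $\iota b=b$. So (A) holds, and $m^*(F)=n$. Q.E.D.

We now return to the added measurement. Take an unknown constant mean, one station at the origin, and a point $x$ with $\gamma(x)>0$, where $\gamma(x)=1-K(\|x\|)$. Let $s(x;0)$ and $s(x;0,y)$ be the error variances of the best linear unbiased predictor of $Z(x)$ before and after measuring at $y$. Cabannes's updating formula (1980, Theorem 2.1) gives

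$$\frac{s(x;0,y)}{s(x;0)}=1-\rho^2,\qquad\rho=\frac{\gamma(x)+\gamma(y)-\gamma(x-y)}{2\sqrt{\gamma(x)\gamma(y)}},\tag{3.2}$$

with $\rho=0$ when $\gamma(y)=0$.

**Theorem 3.2:** Let $m\ge2$ and $y=td$, where $0\ne d\in F^m$ is fixed and $t\downarrow0$ in $F$. If $K$ is regular, the ratio (3.2) has a limit. If (A) or (B$_m$) fails, there are $K$, $x$ and $d$ for which its lower limit is 0 and its upper limit is at least $3/4$.

Consequently, for $m\ge3$, the limit exists for all $K$, $x$ and $d$ if and only if $m>m^*(F)$.

**Proof:** Let $K$ be regular. If $\tau^2>0$, then $\rho^2\to\tau^2/(4\gamma(x))$.

If $\tau=0$, then $\rho$ is the scalar product in $L^2(\mu)$ of a fixed vector with the normalization of $e^{it\omega\cdot d}-1$. The integral $\int(\omega\cdot d)^2d\mu$ is positive, by isotropy and $\gamma(x)>0$. If it is finite, the normalized vectors converge in norm, by dominated convergence. If it is infinite, Fatou's lemma shows that they tend to zero pointwise, hence weakly.

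For (2.3), take $d=e_1$ and $x\in Fe_1\setminus\Lambda$. The ratio is 1 for $y\in\Lambda$ and 0 for $y\in x+\Lambda$, and both sets are dense on the axis.

For (2.2), take $x=d=e_1$. We can let $t\downarrow0$ with $\iota t\to1$, and then $\rho\to1$. We can also let $t\downarrow0$ with $\iota t\to\infty$, and then $\rho^2\to\gamma(x)/4\le1/4$. Q.E.D.

We conclude with the interpretation of these results.

1. If a covariance model is valid for all positions in $\mathbb R^m$, $m\ge2$, the case (1.1) cannot occur. No regularity hypothesis is needed to exclude it.

2. Validity for all networks with rational coordinates is a weaker requirement in dimensions 2, 3 and 4. Under it, measurements arbitrarily close to a station, and in the same direction, can alternate between being useless and removing all the error at a distant point. From dimension 5 on, every model valid on $\mathbb Q^m$ extends to a valid model on $\mathbb R^m$.

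3. One case is not settled here. If $F$ satisfies (A) and (B$_2$), then $m^*(F)$ is 1 or 2. We have shown that it is 1 only when the positive elements of $F$ are squares.
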